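# How Much Nonlinearity Turns Compressive Sensing into Group Testing?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $s$ active variables of a linear function of $N$ variables can be identified from about $s$ nonadaptive point evaluations, while group testing spends about $s^2$ evaluations on a coordinatewise monotone function. We locate the transition between these two costs. Suppose that $N\ge s^2$ and that the slope in each active variable is at least one in absolute value and varies by at most $\eta\le 1$. Then the optimal number of evaluations is $s+\eta^2s^2$ up to logarithmic factors, so nonlinearity starts to matter at $\eta\approx 1/\sqrt s$. If $N$ is polynomial in $s$ and $\eta=s^{-\beta}$ with $\beta>0$, $\beta\neq1/2$, the formula is exact up to constant factors. For $\beta<1/2$, it is attained by explicit points and linear programming. The lower bound holds for arbitrary real evaluation points and exact function values.

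*Key words and phrases:* Active variables, monotone functions, compressive sensing, group testing, lower bounds, power of adaptivity.

*AMS classification:* 65D15, 41A63, 94A12.

## 1 Introduction

We consider the setting of [7], in which a function on a high-dimensional cube has the form

$$F(x)=f\big((x_j)_{j\in S}\big),\qquad x\in[0,1]^N,\tag{1}$$

for an unknown set $S\subseteq[1:N]$ of at most $s$ active variables. The task is to deduce $S$, with certainty, from samples $F(x^{(1)}),\dots,F(x^{(m)})$. Logarithms are in base 2, and $c,C>0$ denote absolute constants whose values may change from line to line.

Foucart [8] connected this task with two theories. For linear $F$, it is a compressive sensing problem, and $O(s\log N)$ nonadaptive samples allow for stable recovery. For $F$ strictly increasing in its active variables, comparing $F(\mathbb 1_R)$ with $F(0)$ tests whether $R$ meets $S$. Group testing then gives an explicit scheme with $O(s^2\log^2N)$ nonadaptive samples, or $O(s^2\log N)$ with the construction of [16]. Placing these results side by side raises a question: *how far from linear must a monotone function be before the cost rises from $s$ to $s^2$?*

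We measure nonlinearity by the amount $\eta$ by which each slope may vary, the active slopes being normalized to be at least one in absolute value. For $N\ge s^2$, the answer is that the nonadaptive sample complexity satisfies

$$m_{\rm nonada}(s,N,\eta)\approx s+\min\{\eta,1\}^2s^2.\tag{2}$$

This always holds up to logarithmic factors. It holds up to constant factors when $N$ is polynomial in $s$ and $\eta$ is any negative power of $s$ other than $s^{-1/2}$.

The main difficulty is the lower bound. The quadratic lower bounds of group testing, see e.g. [10], concern schemes that sample at vertices of the cube and retain one bit per sample. A general scheme can compare any two of its samples, and it can use coordinates of vastly different magnitudes. For instance, if the active slopes lie in $[1,1+\eta]$ and $x_j=(3+\eta)^{-j}$, then the single number $F(x)-F(0)$ reveals $\min S$, however large $N$ is. Our argument handles any number of scales at once. In particular, it shows that the exponent 2 obtained in [8] for increasing functions cannot be lowered by any choice of points, already for $N=s^2$.

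The closest result that we know of is due to Kowalski and Pajak [13]. They showed that if a test $R$ returns $\min\{|R\cap S|,k\}$, then, for large $N$, the optimal number of nonadaptive tests is $s+(s/k)^2$ up to logarithmic factors. Thus $1/\eta$ behaves like their cap $k$. In their model, however, queries are sets and small counts are exact. Here, queries are real vectors, the slopes are unknown signed numbers, and the contribution of a variable changes from one sample to the next. For smooth functions, one can also reduce to compressive sensing through small finite differences, see e.g. [18]. This requires bounds on higher derivatives, which we do not assume.

Section 2 defines the function class. Section 3 shows that, for adaptive sampling, $\eta$ matters by at most a logarithmic factor. Section 4 states and proves the precise forms of (2).

## 2 Slope Assumption — Reduction to Perturbed Linear Measurements

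The *slopes* of $F$ in the variable $j$ are the quotients $(F(x+t\mathbb 1_{\{j\}})-F(x))/t$, where $t\ne0$ and both points lie in the cube. For $\eta\in[0,\infty]$, let $\mathcal X(s,N,\eta)$ be the class of functions (1) with $|S|\le s$ such that, for each $j\in S$, all slopes in the variable $j$ belong to an interval $I_j$ satisfying

$$\operatorname{length}(I_j)\le\eta,\qquad I_j\cap(-1,1)=\emptyset .\tag{3}$$

We put $I_j=\{0\}$ for $j\notin S$. The intervals are unknown, and so are the directions of monotonicity. Up to scaling, $\eta=0$ gives the affine functions, and $\eta=\infty$ gives all coordinatewise monotone functions whose active slopes are bounded away from zero. We write $m_{\rm ada}(s,N,\eta)$ and $m_{\rm nonada}(s,N,\eta)$ for the least numbers of adaptive and of nonadaptive samples that determine $S$ for every $F\in\mathcal X(s,N,\eta)$.

Given at most $s$ points, some nonconstant affine function of $x_1,\dots,x_s$ vanishes at all of them, and a multiple of it belongs to $\mathcal X(s,N,0)$. Applying this to the points queried when $F=0$ shows that

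$$m_{\rm nonada}(s,N,\eta)\ge m_{\rm ada}(s,N,\eta)\ge s+1.\tag{4}$$

By *sampling along* a matrix $X\in[0,1]^{m\times N}$ with rows $x^{(i)}$, we mean acquiring the numbers $y_i=F(x^{(i)})-F(0)$. Moving from $0$ to $x^{(i)}$ one coordinate at a time gives

$$y_i=\sum_{j=1}^N X_{i,j}\,a_{i,j}\qquad\text{for some } a_{i,j}\in I_j.\tag{5}$$

We fix a vector $a$ with $a_j\in I_j$ for all $j$, so that its support is $S$. If $\eta<\infty$ and the column sums of $X$ are at most $d$, then (5) yields

$$\|y-Xa\|_1\le\eta\, d\,s.\tag{6}$$

For a binary matrix, $C_j$ denotes the support of the $j$th column. We call the matrix a *$k$-expander of degree $d$* if $|C_j|=d$ for all $j$ and

$$\Big|\bigcup_{j\in K}C_j\Big|\ge\frac78\,d\,|K|\qquad\text{whenever }|K|\le k.$$

For every $k\ge1$, there is a $k$-expander of degree $d=\lceil\log N\rceil+1$ with at most $Ckd$ rows. The standard proof is recalled in the appendix.

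## 3 Slope Assumption — Adaptive Setting

For every $\eta\in[0,\infty]$, we have

$$m_{\rm ada}(s,N,\eta)\le C\,s\log N.\tag{7}$$

The splitting strategy of [8] does not apply directly, because variables with opposite directions of monotonicity can cancel. We use instead a familiar argument from the theory of selectors, cf. [5].

Freeze at zero the active variables already found. Suppose that the remaining ones form a set $S'$ of size at most $k$, starting with $k=s$. Sample the resulting function along a $2k$-expander, and call $j$ a candidate if $y_i\ne0$ for more than $d/2$ indices $i\in C_j$. There are no candidates if $S'=\emptyset$, so suppose that $S'\ne\emptyset$.

A candidate outside $S'$ has fewer than $d/2$ ones outside $\bigcup_{j\in S'}C_j$. If there were $|S'|$ such candidates, then together with $S'$ they would give $2|S'|$ columns covering fewer than $\frac32d|S'|$ rows, contrary to expansion. Hence there are at most $2k$ candidates.

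Expansion also implies that at least $\frac34d|S'|$ rows meet $S'$ exactly once, and $y_i\ne0$ in these rows by (5). Therefore at least half of the elements of $S'$ are candidates. We check each candidate with one more sample and repeat with $\lfloor k/2\rfloor$ in place of $k$. A round costs $O(k\log N)$ samples, and (7) follows.

## 4 Slope Assumption — Nonadaptive Setting

Our first result covers every amount of nonlinearity.

**Theorem 1.** Let $s\ge2$, $N\ge s^2$, $\eta\in[0,\infty]$, and $\bar\eta:=\min\{\eta,1\}$. Then

$$c\Big(s+\frac{\bar\eta^2s^2}{\log^4 s}\Big)\le m_{\rm nonada}(s,N,\eta)\le C\,(s+\bar\eta^2s^2)\log N.\tag{8}$$

The upper bound is achieved with points of $\{0,1\}^N$ and a polynomial-time recovery algorithm.

The second result removes all logarithms when the parameters are polynomially related.

**Theorem 2.** Fix $\alpha\ge2$ and $\beta>0$ with $\beta\ne1/2$. For $s\ge2$ and $s^2\le N\le s^\alpha$,

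$$m_{\rm nonada}(s,N,s^{-\beta})\asymp\begin{cases}s^{2-2\beta},&\text{if }\beta<1/2,\\ s,&\text{if }\beta>1/2,\end{cases}\tag{9}$$

with constants depending only on $\alpha$ and $\beta$. For $\beta<1/2$, this order is achieved with explicit points of $\{0,1\}^N$, and recovery consists of one linear program followed by averaging and thresholding.

In view of (4) and (7), adaptivity saves at most a constant factor when $\beta>1/2$, and it saves a power of $s$ when $\beta<1/2$. We do not determine the exact logarithmic factors at $\beta=0$ and $\beta=1/2$, nor the optimal dependence on $N$ when $N$ is superpolynomial in $s$.

Subsections 4.1 and 4.2 establish the upper bounds. For the lower bounds, Subsection 4.3 extracts a dual certificate from any successful set of points, and Subsection 4.4 shows that such a certificate requires many points.

### 4.1 Test matrices and their properties

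We use two known facts about expanders.

**Robust recovery** ([3], see [9, Theorem 13.10]). There is an absolute constant $\kappa_0$ with the following property. Let $E$ be a $2s$-expander of degree $d$, let $a$ be $s$-sparse, and let $\|y-Ea\|_1\le\delta$. Then any minimizer $z$ of $\|z\|_1$ subject to $\|y-Ez\|_1\le\delta$ satisfies $\|a-z\|_1\le\kappa_0\delta/d$.

**Explicit construction** ([11]). For every fixed $\varepsilon>0$ and all $2\le k\le N$, there is an explicit $k$-expander with $O\big(k^{1+\varepsilon}(\log N)^{4+4/\varepsilon}\big)$ rows.

We call a binary matrix *$\mu$-incoherent* if all its columns have the same number $w\ge1$ of ones and $|C_j\cap C_\ell|\le\mu w$ for $j\ne\ell$. For $0<\mu\le1/2$, such matrices exist with $O(\mu^{-2}\log N)$ rows, see the appendix. An explicit example is the matrix of Kautz and Singleton [12] and DeVore [6] that was used in [8]. Given a prime $p$ and an integer $D\le p$, its columns are the indicators of the graphs of the polynomials of degree less than $D$ over $\mathbb Z_p$. It has $p^2$ rows and $p^D$ columns, and it is $(D-1)/p$-incoherent.

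### 4.2 Sampling scheme and recovery algorithm

Assume for now that $\eta<\infty$. Sampling along a $2s$-expander and using (6), robust recovery yields a vector $z$ with

$$\|a-z\|_1\le\kappa\,\eta s,\tag{10}$$

where $\kappa=\kappa_0$. On its own, this bound identifies $S$ only when $\eta\lesssim1/s$. We correct $z$ with a second matrix, also chosen in advance. This way of combining two matrices comes from the work of Nelson, Nguyễn, and Woodruff on linear measurements [15, Theorem 5].

**Proposition 3.** Let $z$ satisfy (10) for some $\kappa>0$. Let $y$ be obtained by sampling along a $\mu$-incoherent matrix $T$ with $w$ ones per column, where $\mu(\kappa+1)\eta s<1/2$. Then

$$S=\{\ell:|u_\ell|>1/2\},\qquad\text{where } u:=z+\frac1w\,T^\top(y-Tz).\tag{11}$$

*Proof.* By (5),

$$u_\ell=\frac1w\sum_{i\in C_\ell}a_{i,\ell}+\frac1w\sum_{j\ne\ell}\ \sum_{i\in C_\ell\cap C_j}(a_{i,j}-z_j).$$

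The first term belongs to $I_\ell$. It is therefore zero if $\ell\notin S$ and at least one in absolute value if $\ell\in S$. The second term is bounded in absolute value by $\mu(\|a-z\|_1+\eta s)<1/2$. $\square$

The choice $\mu=1/(2+2(\kappa+1)\eta s)$ shows that the correction can be carried out with

$$O\big((1+(\kappa+1)^2\eta^2s^2)\log N\big)\ \text{ samples.}\tag{12}$$

*Proof of the upper bound in Theorem 1.* For $\eta\le1$, add (12) with $\kappa=\kappa_0$ to the $O(s\log N)$ rows of the expander. For $\eta>1$, sample along a $1/(3s)$-incoherent matrix and decode by majority, as in one-bit compressive sensing [1]. At most $w/3$ rows in $C_\ell$ meet $S\setminus\{\ell\}$, and $y_i=a_{i,\ell}$ in the other rows of $C_\ell$. Hence $\ell\in S$ if and only if $y_i\neq0$ for more than half of the $i\in C_\ell$. $\square$

To reach $O(s)$ samples, we replace the expander by a smaller matrix with worse conditioning. The following statement is proved in the appendix.

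**Proposition 4.** Let $s\ge2$, $N\ge 2s$, $d=\lceil\log N\rceil+1$, and let $r\ge1$ be an integer. There is a matrix $X$ with entries in $[0,1]$, column sums at most $d$, and at most $C(rs+d)$ rows, such that

$$\|Xv\|_1\ge\frac{N^{-1/r}}{512}\,\|v\|_1\qquad\text{for all $2s$-sparse }v\in\mathbb R^N.\tag{13}$$

*Proof of the upper bounds in Theorem 2.* Put $\eta=s^{-\beta}$, and suppose first that $\beta<1/2$. An explicit $2s$-expander with $\varepsilon<1-2\beta$ has $O(s^{2-2\beta})$ rows. Let $D=\lceil2\alpha\rceil$, and let $p$ be the smallest prime exceeding $2D(\kappa_0+1)\eta s$. Then $p\ge D$ and $p\ge\sqrt s$, so $p^D\ge N$. Any $N$ columns of the polynomial matrix satisfy the hypothesis of Proposition 3, and $p^2=O(s^{2-2\beta})$ by Bertrand's postulate.

Suppose next that $\beta>1/2$. Fix $r$ with $2\alpha/r<2\beta-1$ and sample along the matrix of Proposition 4. Let $z$ be any $s$-sparse vector with $\|y-Xz\|_1\le\eta ds$. Such a vector exists by (6), although we do not claim that it can be found efficiently. By (13), it satisfies (10) with $\kappa=1024\,dN^{1/r}$. By (12), the total number of samples is

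$$O\big(rs+\log N+s^{2-2\beta+2\alpha/r}\log^3N\big)=O(s).\qquad\square$$

### 4.3 Hiding a variable

From now on, $0<\eta<\infty$, $s\ge2$, and $N\ge s^2$. We only use the first $n:=s^2$ variables. We call points $x^{(1)},\dots,x^{(m)}\in[0,1]^N$ *successful* if their samples determine $S$ among the functions (1) whose active slopes all lie in $[1,1+\eta]$. These functions are increasing and form a subclass of $\mathcal X(s,N,\eta)$.

For a pair $e=(i,i')$ with $1\le i<i'\le m$, put

$$\Delta_j(e):=x^{(i)}_j-x^{(i')}_j,\qquad\text{and let}\qquad P_\ell:=\{e:\Delta_\ell(e)\ne0\}.$$

**Lemma 5.** If the points are successful, there are no $S\subseteq[1:n]$ with $|S|\le s-1$ and $\ell\in[1:n]\setminus S$ such that

$$|\Delta_\ell(e)|\le\frac\eta2\sum_{j\in S}|\Delta_j(e)|\qquad\text{for all pairs }e.\tag{14}$$

*Proof.* Suppose that (14) holds, and consider McShane's extension [14]

$$g(x):=\min_{i\in[1:m]}\Big(x_\ell^{(i)}+\frac\eta2\sum_{j\in S}|x_j-x_j^{(i)}|\Big).$$

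It depends only on the variables in $S$, its slopes lie in $[-\eta/2,\eta/2]$, and (14) gives $g(x^{(i)})=x^{(i)}_\ell$ for all $i$. The two functions

$$\Big(1+\frac\eta2\Big)\sum_{j\in S}x_j+g(x)\qquad\text{and}\qquad\Big(1+\frac\eta2\Big)\sum_{j\in S}x_j+x_\ell$$

thus have the same samples. Their active slopes lie in $[1,1+\eta]$, but their active sets are $S$ and $S\cup\{\ell\}$. $\square$

Taking $S=\emptyset$ shows that, for successful points, $m\ge2$ and every $P_\ell$ is nonempty. Given $\Lambda\ge1$, we define the truncated ratios

$$\rho_{\ell,j}(e):=\min\Big\{\Lambda,\frac{|\Delta_j(e)|}{|\Delta_\ell(e)|}\Big\},\qquad e\in P_\ell.$$

The next lemma provides, for each $\ell$, a distribution of pairs along which most other coordinates move much less than the $\ell$th one.

**Lemma 6.** Suppose that the points are successful, and let $R:=\max\{4/\eta,\,16\Lambda\ln m\}$. For each $\ell\in[1:n]$, there is a probability distribution $\pi_\ell$ on $P_\ell$ such that

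$$\sum_{j=1}^n b_{\ell,j}^2\le11R^2,\qquad\text{where } b_{\ell,j}:=\sum_{e\in P_\ell}\pi_\ell(e)\rho_{\ell,j}(e).\tag{15}$$

*Proof.* Let $k:=\lfloor s/2\rfloor\ge s/3$. Let $W$ be the set of vectors $(\lambda_j)_{j\in[1:n]\setminus\{\ell\}}$ with entries in $[0,1]$ and sum at most $k$. We claim that no $\lambda\in W$ satisfies $\sum_{j\ne\ell}\lambda_j\rho_{\ell,j}(e)\ge R$ for all $e\in P_\ell$.

Otherwise, form a random set $S$ by including each $j\neq\ell$ independently with probability $\lambda_j$. Markov's inequality gives $\mathbb P(|S|\ge s)\le1/2$. For each $e\in P_\ell$, Chernoff's inequality for independent variables in $[0,\Lambda]$ gives

$$\mathbb P\Big(\sum_{j\in S}\rho_{\ell,j}(e)<\frac R2\Big)\le\exp\Big(-\frac R{8\Lambda}\Big)\le\frac1{m^2}.$$

There are fewer than $m^2/2$ pairs, so some $S$ avoids all these events. Since $R/2\ge2/\eta$, this set contradicts Lemma 5, and the claim is proved.

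By the minimax theorem, there is thus a distribution $\pi_\ell$ with $\sum_{j\ne\ell}\lambda_jb_{\ell,j}\le R$ for all $\lambda\in W$. The $k$ largest of the numbers $b_{\ell,j}$, $j\ne\ell$, then sum to at most $R$, and each of the others is at most $R/k$. Since $b_{\ell,\ell}=1\le R$, the sum in (15) is at most $R^2+R^2+nR^2/k^2\le11R^2$. $\square$

### 4.4 Lower bound across all scales

If the points are vertices of the cube, one can now conclude with a classical rank argument, cf. [2]. Indeed, the $n\times n$ matrix with entries $\sum_e\pi_\ell(e)\Delta_j(e)/\Delta_\ell(e)$ has rank at most $m$, trace $n$, and squared Frobenius norm at most $11nR^2$, so that $m\ge n/(11R^2)$.

For general points, the truncation in $\rho_{\ell,j}$ destroys the bound on the rank, and treating each scale separately loses a factor equal to the number of scales. We avoid this loss by encoding each coordinate at all scales with small total energy, using the heavy-path idea of [17].

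Fix an integer $B\ge2$, and put

$$h_t:=2B^{-t}\quad(t=0,1,2,\dots),\qquad L:=3\log m.$$

Given a shift $\omega\in\mathbb R$, the *cells of level $t$* are the intervals $[\omega+kh_t,\,\omega+(k+1)h_t)$, $k\in\mathbb Z$. The *core* of such a cell consists of its points at distance at least $h_t/8$ from both endpoints.

**Lemma 7.** Let $m\ge2$. For every shift $\omega$ and every set $\Xi$ of at most $m$ real numbers, there are functions $\varphi_t:\mathbb R\to[-1,1]$, $t\ge0$, such that

(a) $\varphi_t$ is Lipschitz with constant $8/h_t$;

(b) $\varphi_t(\xi)-\varphi_t(\xi')=(\xi-\xi')/h_t$ whenever $\xi,\xi'$ lie in the core of the same cell of level $t$;

(c) $\sum_{t\ge0}\varphi_t(\xi)^2\le L$ for every $\xi\in\Xi$.

*Proof.* Each cell is the union of $B$ cells of the next level, its children. Designate as *heavy* one child that contains the most elements of $\Xi$. Starting from a cell $J$ and repeatedly passing to the heavy child gives nested intervals, whose closures intersect in a single point $\zeta_J$. A cell and its heavy child yield the same point. For $\xi$ in a cell $J$ of level $t$, set

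$$\varphi_t(\xi):=\frac1{h_t}\operatorname{median}\big\{-8\operatorname{dist}(\xi,\partial J),\ \ \xi-\zeta_J,\ \ 8\operatorname{dist}(\xi,\partial J)\big\}.$$

This expression is $8/h_t$-Lipschitz on the closure of $J$ and vanishes at its endpoints, which gives (a). Moreover, $|\varphi_t(\xi)|\le|\xi-\zeta_J|/h_t\le1$. On the core we have $\varphi_t(\xi)=(\xi-\zeta_J)/h_t$, which gives (b).

For (c), let $J_0\supset J_1\supset\cdots$ be the cells containing $\xi\in\Xi$. A child that is not heavy contains at most half of its parent's elements of $\Xi$, so this sequence passes to a nonheavy child at most $\log m$ times. The levels therefore split into at most $1+\log m$ runs on each of which $\zeta_{J_t}$ is constant. Along a run, the numbers $|\xi-\zeta_{J_t}|/h_t$ are at most one, and they either all vanish or form a geometric progression of ratio $B$. Their squares sum to at most $4/3$. Finally, $\frac43(1+\log m)\le L$. $\square$

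The rank is now replaced by a determinant that grows as finer scales are included. This potential is borrowed from the analysis of online leverage scores [4]. Giving the coarser scales an extra weight $B^2$ is what removes the logarithms in Theorem 2.

**Proposition 8.** Suppose that the points are successful. Let $B\ge2$ be an integer, let $\Lambda:=B^2\sqrt L$, and let $R$ be as in Lemma 6. Then

$$n\le C\,R^2\,m\;\frac{\log(1+B^4nL)}{\log(1+B^2)}.\tag{16}$$

*Proof.* Take the distributions $\pi_\ell$ of Lemma 6.

*Step 1: choice of the shift.* Say that $e=(i,i')\in P_\ell$ has *level $t$ for $\ell$* if

$$\frac{h_t}{2B}<|\Delta_\ell(e)|\le\frac{h_t}2.\tag{17}$$

Every $e\in P_\ell$ has exactly one level $t\ge0$ for $\ell$. Let $t_*$ be the largest level that occurs for any $\ell$. All sums over $t$ below run from $0$ to $t_*$.

Let $P_{\ell,t}$ consist of the pairs of level $t$ for $\ell$ such that $x_\ell^{(i)}$ and $x_\ell^{(i')}$ lie in the core of the same cell of level $t$. Put $q_{\ell,t}:=\pi_\ell(P_{\ell,t})$ and $q_\ell:=\sum_tq_{\ell,t}$. If $\omega$ is uniform in $[0,2)$, a pair of level $t$ for $\ell$ belongs to $P_{\ell,t}$ with probability $3/4-|\Delta_\ell(e)|/h_t\ge1/4$. We can therefore fix $\omega$ so that $\sum_\ell q_\ell\ge n/4$, and then

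$$\sum_{\ell=1}^nq_\ell^2\ge\frac n{16}.\tag{18}$$

*Step 2: almost biorthogonal vectors.* For each $j\in[1:n]$, apply Lemma 7 to $\{x_j^{(1)},\dots,x_j^{(m)}\}$ to obtain functions $\varphi_{j,t}$. With $\delta_1,\dots,\delta_m$ denoting the standard basis of $\mathbb R^m$, define

$$g_{j,t}:=\sum_{i=1}^m\varphi_{j,t}(x_j^{(i)})\,\delta_i,\qquad \nu_{\ell,t}:=\sum_{e=(i,i')\in P_{\ell,t}}\pi_\ell(e)\,\frac{h_t}{\Delta_\ell(e)}\,(\delta_i-\delta_{i'}).$$

By (b) and (17),

$$\langle\nu_{\ell,t},g_{\ell,t}\rangle=q_{\ell,t},\qquad\|\nu_{\ell,t}\|_2^2\le8B^2q_{\ell,t}^2.\tag{19}$$

Consider $e=(i,i')\in P_{\ell,t}$ and any $j\in[1:n]$. At level $t$, the bound $|\varphi_{j,t}|\le1$ together with (a) and (17) gives

$$\frac{h_t}{|\Delta_\ell(e)|}\,|\langle\delta_i-\delta_{i'},g_{j,t}\rangle|\le\min\Big\{4B,\ 8\frac{|\Delta_j(e)|}{|\Delta_\ell(e)|}\Big\}\le8\rho_{\ell,j}(e).$$

For the coarser levels, we use (c), then (a) together with $\sum_{\tau<t}h_\tau^{-2}\le\frac43(Bh_t)^{-2}$, to get

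$$\frac{h_t}{|\Delta_\ell(e)|}\Big(\sum_{\tau<t}\langle\delta_i-\delta_{i'},g_{j,\tau}\rangle^2\Big)^{1/2}\le\min\Big\{4B\sqrt L,\ \frac{10}B\,\frac{|\Delta_j(e)|}{|\Delta_\ell(e)|}\Big\}\le\frac{10}B\rho_{\ell,j}(e).$$

Set $b_{\ell,j,t}:=\sum_{e\in P_{\ell,t}}\pi_\ell(e)\rho_{\ell,j}(e)$. Summing the last two estimates against $\pi_\ell$ and using the triangle inequality, we obtain

$$\langle\nu_{\ell,t},g_{j,t}\rangle^2+B^2\sum_{\tau<t}\langle\nu_{\ell,t},g_{j,\tau}\rangle^2\le164\,b_{\ell,j,t}^2.\tag{20}$$

*Step 3: a lower bound on a sum of traces.* Define the $m\times m$ matrices

$$G_t:=\sum_{j=1}^ng_{j,t}g_{j,t}^\top,\qquad H_t:=B^{-4}\,\mathrm{Id}+\sum_{\tau<t}G_\tau,\qquad M_t:=G_t+B^2H_t.$$

The matrices $H_t$ and $M_t$ are positive definite. Since $b_{\ell,\ell,t}=q_{\ell,t}$, the estimates (19) and (20) give $\nu_{\ell,t}^\top M_t\nu_{\ell,t}\le172\sum_jb_{\ell,j,t}^2$. The numbers $b_{\ell,j,t}$ are nonnegative and $\sum_tb_{\ell,j,t}\le b_{\ell,j}$, so (15) implies

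$$\sum_t\nu_{\ell,t}^\top M_t\nu_{\ell,t}\le172\sum_jb_{\ell,j}^2\le CR^2.$$

By (19) and the Cauchy–Schwarz inequality,

$$q_\ell^2=\Big(\sum_t\langle M_t^{1/2}\nu_{\ell,t},M_t^{-1/2}g_{\ell,t}\rangle\Big)^2\le CR^2\sum_tg_{\ell,t}^\top M_t^{-1}g_{\ell,t}.$$

Summing over $\ell$ and using (18), we arrive at

$$n\le CR^2\sum_t\operatorname{tr}(M_t^{-1}G_t).\tag{21}$$

*Step 4: an upper bound on the same sum.* For $\sigma\ge0$, concavity of the logarithm gives

$$\frac\sigma{\sigma+B^2}\le\min\Big\{1,\frac\sigma{B^2}\Big\}\le\frac{\log(1+\sigma)}{\log(1+B^2)}.$$

Apply this to the eigenvalues $\sigma_1,\dots,\sigma_m$ of $H_t^{-1/2}G_tH_t^{-1/2}$. Since $H_{t+1}=H_t+G_t$, we find

$$\operatorname{tr}(M_t^{-1}G_t)=\sum_{i=1}^m\frac{\sigma_i}{\sigma_i+B^2}\le\frac{\log\det H_{t+1}-\log\det H_t}{\log(1+B^2)}.$$

When summed over $t$, the numerators telescope to $\log\det(B^4H_{t_*+1})$. By (c), we have $\sum_t\operatorname{tr}G_t\le mnL$, whatever the value of $t_*$. The arithmetic–geometric mean inequality therefore gives

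$$\log\det(B^4H_{t_*+1})\le m\log(1+B^4nL).$$

Substituting in (21) proves (16). $\square$

*Proof of the lower bounds in Theorems 1 and 2.* We claim that successful points satisfy

$$m\ge c\;\frac{s^2}{\max\{\eta^{-2},\,B^4\log^3s\}}\;\frac{\log B}{\log s}\qquad\text{for every integer }B\in[2,2s].\tag{22}$$

This is clear if $m>s^2$. If $m\le s^2$, then $L\le6\log s$, so that $R^2\le C\max\{\eta^{-2},B^4\log^3s\}$ and $\log(1+B^4nL)\le C\log s$. The claim then follows from (16).

For Theorem 1, use $\mathcal X(s,N,\bar\eta)\subseteq\mathcal X(s,N,\eta)$ and, if $\bar\eta>0$, apply (22) with $\bar\eta$ in place of $\eta$ and with $B=2$. This gives $m\ge c\,\bar\eta^2s^2/\log^4s$, which we combine with (4).

For Theorem 2 with $\beta>1/2$, the bound (4) suffices. For $\beta<1/2$, take $\eta=s^{-\beta}$ and $B=\lceil s^{\beta/4}\rceil$. Then $B^4\log^3s\le16s^\beta\log^3s=O(\eta^{-2})$ and $\log B/\log s\ge\beta/4$. Thus (22) gives $m\ge c_\beta\,s^{2-2\beta}$ for some $c_\beta>0$ depending only on $\beta$. $\square$

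## Appendix

We collect here the three probabilistic constructions used for the upper bounds. The first two are standard.

*Existence of expanders.* Let $d=\lceil\log N\rceil+1$ and take $d$ blocks of $4^8k$ rows. In each column, place a single one in each block, uniformly and independently. Expose the ones of $j\le k$ given columns successively. Each falls in an already occupied row with conditional probability at most $4^{-8}$. The probability that more than $dj/8$ of them do so is at most $2^{dj}4^{-dj}=2^{-dj}$. Expansion therefore fails with probability at most $\sum_{j=1}^k(N2^{-d})^j<1$. $\square$

*Existence of incoherent matrices.* Consider words of length $w=\lceil\mu^{-1}\log N\rceil$ over an alphabet of size $A=\lceil6/\mu\rceil$, and let $k=\lfloor\mu w\rfloor+1$. A random word agrees with a given word in at least $k$ positions with probability at most

$$\binom wkA^{-k}\le\Big(\frac{3w}{kA}\Big)^k\le2^{-k}<\frac1N.$$

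One can thus choose $N$ words successively so that any two agree in at most $\mu w$ positions. The indicators of their graphs are the columns of a $\mu$-incoherent matrix with $Aw=O(\mu^{-2}\log N)$ rows. $\square$

*Proof of Proposition 4.* Let $k=\lceil50rs/d\rceil$, and take a $k$-expander of degree $d$ with $O(kd)=O(rs+d)$ rows. Form $X$ by replacing its ones with independent random variables uniform in $[1/2,1]$. Let $v$ be $2s$-sparse with $\|v\|_1=1$, and let $K$ index its $\min\{k,N\}$ largest entries in absolute value.

Suppose first that $\|v_K\|_1\ge7/8$. We argue as in [3]. Order the columns in $K$ by decreasing $|v_j|$, and call a nonzero entry of these columns *leading* if it is the first in its row. By expansion, the first $j$ columns contain at most $dj/8$ nonleading entries. Summation by parts then shows that the sum of $|v_j|$ over all nonleading entries $(i,j)$ is at most $d\|v_K\|_1/8$. Hence, for every realization of $X$,

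$$\|Xv\|_1\ge\Big(\frac12\cdot\frac78-\frac18\Big)d\,\|v_K\|_1-d\,\|v-v_K\|_1\ge\Big(\frac5{16}\cdot\frac78-\frac18\Big)d\ge\frac d8,$$

which is stronger than (13).

Let $V$ be the set of the remaining $2s$-sparse unit vectors, and fix $v\in V$. Some entry outside $K$ exceeds $1/(16s)$ in absolute value, so $|K|=k$ and the same is true of all entries in $K$. The columns in $K$ cover at least $7kd/8\ge40rs$ rows, and we select $40rs$ of these rows. The corresponding variables $(Xv)_i$ are independent and have densities bounded by $32s$.

Put $\varepsilon:=N^{-1/r}/256$. Each selected variable lies in $[-\varepsilon/s,\varepsilon/s]$ with probability at most $64\varepsilon$. If $\|Xv\|_1\le\varepsilon$, then at least $20rs$ of them do so. Therefore

$$\mathbb P(\|Xv\|_1\le\varepsilon)\le2^{40rs}(64\varepsilon)^{20rs}=N^{-20s}.$$

The usual volumetric bound, applied on each support, gives a subset of $V$ that is an $\varepsilon/(2d)$-net of $V$ in the $\ell_1$-norm and has cardinality at most

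$$N^{2s}(1+4d/\varepsilon)^{2s}\le N^{2s}(1+1024N^2)^{2s}\le N^{18s}.$$

Here we used $N\ge4$ and $d\le N$. Some realization of $X$ thus satisfies $\|Xv\|_1>\varepsilon$ on the whole net. Since its column sums are at most $d$, it satisfies $\|Xv\|_1\ge\varepsilon/2$ on $V$. This proves (13). $\square$
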